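# Optimal Local Lipschitz Constants of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step sizes and convergence rates of gradient methods are governed by Lipschitz constants with respect to the parameters. For feed-forward networks with bounded weights, the known upper and lower bounds on these constants are far apart. We determine the optimal constants for every depth, all widths and every bounded activation function with two bounded derivatives. The constant of the network is given exactly by a scalar recursion. For scalar output, the constant of the gradient is exactly that of a rescaled network of width one, and two scalar recursions evaluate it within a factor of 20. We also prove matching lower bounds when the biases are bounded, and for the loss function. Between the regimes of bounded and exponential growth, the constant of the gradient of a logistic or tanh network grows like the depth to the power $3/2$.

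## 1 Introduction

Neural networks are trained by gradient methods, and most guarantees for these methods involve the Lipschitz constant of the gradient with respect to the parameters. Overestimating this constant leads to needlessly short steps and to pessimistic rates. One would therefore like to know its true size.

Herrera, Krach and Teichmann (2020) bounded the Lipschitz constants of a deep neural network (DNN) and of its gradient when all parameters are smaller than $B$ in absolute value. They observed that their bounds persist for arbitrary biases. For $m$ hidden layers of width $\ell$, their explicit lower and upper estimates for the gradient have orders $\ell^{m-1}$ and $\ell^{5(m-1)}$.

In this paper we replace these bounds by the best possible constants. With arbitrary biases, we show that the worst case occurs when all neurons of each layer are identical. This gives exact formulas, and a weighted Hardy inequality makes the formula for the gradient explicit up to an absolute factor.

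With bounded biases, the true order in the width is $\ell^{2m-2}$, and we find its leading coefficient. For sigmoidal activations we also obtain matching bounds that are uniform in the depth and the widths, provided $B$ is not too small.

As an application, we determine how the smoothness of the loss depends on the architecture and derive step sizes for gradient descent with weight clipping.

## 2 Related work

Lipschitz and curvature bounds *with respect to the inputs* have been studied widely (Scaman & Virmaux, 2018; Singla & Feizi, 2020; Entesari et al., 2024). They concern one fixed network, whereas we vary the parameters. First-order bounds in the parameters are used for covering numbers (Berner et al., 2020; Petrova & Wojtaszczyk, 2022).

The closest work is Herrera et al. (2020). We adopt their setting, and the use of constant weight matrices for lower bounds comes from their examples. Roulet & Harchaoui (2020) propagate smoothness estimates through general chains of layers. Liu et al. (2020) and Banerjee et al. (2022) bound the Hessian around a random initialization. Like them, we measure the second derivatives of a layer in the $1$-norm. Patil et al. (2025) bound all Hessian blocks in terms of spectral norms, and Mu & Klabjan (2026) prove a global smoothness estimate that is polynomial in the parameter norm.

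These later second-order results treat other parameter sets and also allow unbounded activations, but they give upper bounds only. When every layer has gain one, the explicit Hessian bounds of Banerjee et al. and Patil et al. grow at least like $m^3$. For the logistic function in our setting, the true growth is $m^{3/2}$. Example 4.1 shows that no estimate based only on separate bounds for $|\sigma|$, $|\sigma'|$ and $|\sigma''|$ can reach an exponent below $2$.

We use two classical tools and include their short proofs: the weighted Hardy inequality of Muckenhoupt (1972), in its discrete form (Miclo, 1999), and the inequality of Landau and Glaeser for nonnegative functions (Glaeser, 1963).

## 3 Deep neural network setting

### 3.1 Problem setup

Vectors, matrices and lists of matrices carry the Euclidean (Frobenius) norm. Fix $m\ge1$, widths $\ell_0,\dots,\ell_{m+1}$ and an input $x\in\mathbb R^{\ell_0}$, and put $s=\sqrt{1+\|x\|^2}$. The activations $\sigma_1,\dots,\sigma_m$ are nonconstant and twice differentiable, with $\sigma_u,\sigma_u',\sigma_u''$ bounded. For parameters $\Theta=(A^{(u)},b^{(u)})_{u\le m+1}$ let
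$$z^1=A^{(1)}x+b^{(1)},\qquad z^{u+1}=A^{(u+1)}\sigma_u(z^u)+b^{(u+1)},\qquad N(\Theta)=z^{m+1}.$$
For $B>0$ we consider the sets
$$\Omega=\{\Theta:\ |A^{(u)}_{ij}|<B\text{ for all }u,i,j\},\qquad \Omega^\square=\{\Theta:\ \|\Theta\|_\infty<B\}\subset\Omega .$$
We write $L_N$ and $L_{\nabla N}$ for the *smallest* Lipschitz constants of $N$ and $\nabla N$ on $\Omega$. Those on the cube $\Omega^\square$ are $L_N^\square$ and $L^\square_{\nabla N}$.

With empty products equal to one, set
$$\lambda_u=\sup|\sigma_u'|,\qquad q_u=\lambda_uB\ell_u,\qquad Q_{j,u}=q_j\cdots q_{u-1},\qquad G_j=Q_{j,m+1}.$$
We call $q_u$ the *gain* of layer $u$. Starting from $\pi_1=s^2/\ell_1$ and $R_{m+1}=0$, define for $1\le u\le m$
$$\pi_{u+1}=\sup_{t\in\mathbb R}\Big\{\big(B\ell_u\sigma_u'(t)\big)^2\pi_u+\frac{1+\ell_u\sigma_u(t)^2}{\ell_{u+1}}\Big\},\tag{1}$$
$$R_u=\sup_{t\in\mathbb R}\Big\{\big(B\ell_u\sigma_u'(t)\big)^2R_{u+1}+B\ell_uG_{u+1}|\sigma_u''(t)|\Big\}.\tag{2}$$

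A *chain* is a pair $(t,a)\in\mathbb R^m\times[-B,B]^m$. It defines linear forms $X_u$ and quadratic forms $Y_u$ in $w=(\beta_0,\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)\in\mathbb R^{2m+1}$ by $X_1=s\beta_0/\sqrt{\ell_1}$, $Y_1=0$ and
$$\begin{aligned}X_{u+1}&=a_u\ell_u\sigma_u'(t_u)X_u+r_u\sigma_u(t_u)\alpha_u+\beta_u/\sqrt{\ell_{u+1}},\\ Y_{u+1}&=a_u\ell_u\big(\sigma_u'(t_u)Y_u+\sigma_u''(t_u)X_u^2\big)+2r_u\sigma_u'(t_u)\alpha_uX_u,\end{aligned}\tag{3}$$
where $r_u=\sqrt{\ell_u/\ell_{u+1}}$. These are the first two directional derivatives of a rescaled network of width one.

When all layers use the same $\sigma$, we write $\sigma_{\max},\lambda,\sigma''_{\max}$ for the suprema of $|\sigma|,|\sigma'|,|\sigma''|$. We call $\sigma$ *sigmoidal* if, in addition,

- $\sigma'''$ exists, is continuous and bounded, and $\sigma'''(0)<0$;
- $\psi=\sigma-\sigma(0)$ is odd and is concave on $[0,\infty)$, and $|\sigma(0)|\le1$.

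Then $0\le\sigma'\le\sigma'(0)=\lambda$. The logistic function, $\tanh$ and $\arctan$ are sigmoidal. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants whose dependence is specified, and $\sim$ means that the ratio tends to one.

### 3.2 Main results

All proofs are in Appendix A. We start with the optimal constants of the network and its gradient.

**Theorem 3.1.** *For all depths, widths, activations, inputs and $B>0$, the following hold.*

*i) $L_N=\sqrt{\ell_{m+1}\pi_{m+1}}$.*

*ii) If $\ell_{m+1}=1$, then $L_{\nabla N}=\sup_{(t,a)}\max_{\|w\|=1}|Y_{m+1}(w)|$.*

*iii) If $\ell_{m+1}=1$, then*
$$\tfrac15(\mathcal C+\mathcal M)\le L_{\nabla N}\le4(\mathcal C+\mathcal M),$$
*where*
$$\mathcal C=\max_{1\le j\le m}\pi_jR_j,\qquad \mathcal M=\max_{1\le j\le m}\frac{G_j}{B}\Big(\pi_j\sum_{u=j}^m\frac1{\ell_u\ell_{u+1}}\Big)^{1/2}.$$

*iv) Let $\Lambda$ be the constant in ii) for the same hidden layers and one output. For any number of outputs,*
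$$\sqrt{\ell_{m+1}/2}\,\Lambda\le L_{\nabla N}\le\sqrt{\ell_{m+1}}\,\Lambda .$$

For sigmoidal activations the recursions can be solved up to constants.

**Corollary 3.2.** *Let all layers use a sigmoidal $\sigma$, and put $H_j=(\sum_{u=j}^mQ_{j,u}^2)^{1/2}$. Then $R_j\asymp G_jH_j$, with constants depending only on $\sigma$.*

*If moreover $m\ge2$, all hidden widths equal $\ell$, $\ell_{m+1}=1$ and $q=\lambda B\ell$, then the following orders hold, with constants depending only on $\sigma,s,q$.*

| Regime | $L_N^2\asymp$ | $L_{\nabla N}\asymp$ |
|---|---|---|
| $q<1$ | $\ell$ | $\sqrt\ell$ |
| $q=1,\ \sigma(0)\ne0$ | $\ell+m$ | $\sqrt{\ell m}+m^{3/2}$ |
| $q=1,\ \sigma(0)=0$ | $\ell+m/\ell$ | $\sqrt\ell+m^{3/2}/\ell$ |
| $q>1$ | $\ell+q^{2m}$ | $\sqrt\ell\,q^m+q^{2m}$ |

The upper bounds pass to every subset of $\Omega$. The next theorem gives matching lower bounds on the cube.

**Theorem 3.3.** *Let $m\ge2$ and let all layers use the same $\sigma$.*

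*i) Let $\sigma$ be sigmoidal and $\delta>0$. For $1\le u\le m$, assume that $B\ell_u\ge\delta$ if $\sigma(0)\ne0$, and that $B^2\ell_u\ge\delta$ if $\sigma(0)=0$. Then*
$$L_N^\square\asymp L_N,\qquad L^\square_{\nabla N}\asymp L_{\nabla N},$$
*with constants depending only on $\sigma$ and $\delta$.*

*ii) Let $\sigma$ be any activation as in Section 3.1, let all hidden widths equal $\ell$, and let $\ell_{m+1}=1$. Fix $m,B,x$, and assume that*
$$\chi=\lambda^{-1}\max\{|\sigma'(t)|:\ |t|\le B(1+\|x\|_1)\}$$
*is positive. Then, as $\ell\to\infty$,*
$$L_N^\square\sim\chi s\,(\lambda B)^m\ell^{m-1/2},\qquad L^\square_{\nabla N}\sim\chi^2s^2\sigma''_{\max}B\,(\lambda B\ell)^{2m-2}.$$

Note that $\chi=1$ for sigmoidal $\sigma$.

We turn to the loss $\Phi(\Theta)=\mathbb E[g(N(\Theta;Z_x),Z_y)]$, where $(Z_x,Z_y)$ is a random training sample with $\mathbb E\|Z_x\|^2<\infty$. We assume that $\mathbb E|g(0,Z_y)|<\infty$ and that $g$ is twice differentiable in its first argument, with derivatives bounded in norm by $g'_{\max}$ and $g''_{\max}$. Let $L_\Phi$ and $L_{\nabla\Phi}$ be the smallest Lipschitz constants on $\Omega$. We write $L_N(s)$ and $\Lambda(s)$ to show the dependence on $s$.

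**Theorem 3.4.** *Let $s_*^2$ be the largest eigenvalue of $\mathbb E[\tilde Z\tilde Z^\top]$, where $\tilde Z=(Z_x^\top,1)^\top$. Then*
$$L_\Phi\le g'_{\max}L_N(s_*),\qquad L_{\nabla\Phi}\le g''_{\max}L_N(s_*)^2+g'_{\max}\sqrt{\ell_{m+1}}\,\Lambda(s_*).$$
*If $\ell_{m+1}=1$ and $\bar g=\mathbb E[g(\cdot,Z_y)]$ is not affine, then*
$$L_\Phi\asymp L_N(1),\qquad L_{\nabla\Phi}\asymp L_N(1)^2+\Lambda(1),$$
*with constants depending only on $g$ and the distribution of the samples.*

## 4 Discussion of Theorems

### 4.1 Gap between upper and lower bounds

**Bounds for $L_N$.** Maximizing the two summands in (1) separately gives the recursion of Herrera et al. (2020, Theorem 3.1). Its only loss is therefore that a neuron need not have maximal value and maximal slope at the same point. For $\tanh$, convexity in $\tanh^2t$ turns (1) into
$$\pi_{u+1}=1/\ell_{u+1}+\max\{q_u^2\pi_u,\ \ell_u/\ell_{u+1}\}.$$
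Theorem 3.3 ii) shows that the order $\ell^{m-1/2}$ of their lower bound is the true one.

**Bounds for $L_{\nabla N}$.** The true exponent of the width is $2m-2$, strictly between their exponents $m-1$ and $5(m-1)$. The dependence on the depth also changes. Their recursion grows by a factor of at least $\ell q$ per layer. It is thus exponential in $m$ for $1/\ell<q<1$, where the constant in Corollary 3.2 stays bounded in $m$.

### 4.2 Activation functions

The exponent $3/2$ arises because $\sigma''$ vanishes where $|\sigma'|$ is maximal. A layer can create curvature only by giving up some of its gain, so the contributions of the layers add in squares, as in $H_j$. Separate bounds on the derivatives cannot detect this.

**Example 4.1.** For $1<\gamma<2$ let $\sigma(t)=\frac14\int_0^te^{-|y/4|^\gamma}dy$. Then $\lambda=1/4$, $\sigma_{\max}=\Gamma(1+1/\gamma)\le1$ and
$$\sigma''_{\max}\le e^{-1/2}/8<1/(6\sqrt3).$$
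Hence $\sigma$ obeys the same three bounds as the logistic function.

Fix the width and let $q=1$. Inserting $t=0$ in (1) gives $\pi_j\ge j/\ell$. At $t=m^{-1/\gamma}$ we have $(\sigma'(t)/\lambda)^{2m}\gtrsim1$ and $|\sigma''(t)|\gtrsim m^{1/\gamma-1}$. Inserting this point in (2) gives $R_{\lceil m/2\rceil}\gtrsim m^{1/\gamma}$. By Theorem 3.1, $L_{\nabla N}\gtrsim m^{1+1/\gamma}$, with a constant depending on $\ell$ and $\gamma$. The exponent approaches $2$ as $\gamma\downarrow1$.

## 5 Applications

Weight clipping is the Euclidean projection $P$ onto $\overline\Omega$, so Theorem 3.4 applies along the whole training trajectory.

**Example 5.1 (Gradient descent with clipping).** Let $\Phi\ge0$ and $L\ge L_{\nabla\Phi}$ with $L>0$, and iterate
$$\Theta^{(k+1)}=P\big(\Theta^{(k)}-L^{-1}\nabla\Phi(\Theta^{(k)})\big).$$
Put $D_k=L(\Theta^{(k)}-\Theta^{(k+1)})$, which is the gradient whenever no weight is clipped. The projection satisfies $\langle\nabla\Phi(\Theta^{(k)}),D_k\rangle\ge\|D_k\|^2$. As in the standard argument (Nesterov, 2004), each step therefore decreases $\Phi$ by at least $\|D_k\|^2/(2L)$, and
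$$\min_{k\le n}\|D_k\|^2\le 2L\,\Phi(\Theta^{(1)})/n .$$
For a logistic network with one output and $B=4/\ell$, one may take $L=O(\ell+m^{3/2})$. If $\bar g$ is not affine, no Lipschitz constant of smaller order exists. The constant of Herrera et al. (2020) is at least of order $\ell^{m-3/2}$ in this case.

## 6 Conclusion and Discussion

For bounded weights and arbitrary biases, we found the Lipschitz constant of a DNN exactly. We found that of its gradient exactly for one output, and within a factor $\sqrt2$ for several outputs. The upper bounds also hold for bounded biases, where Theorem 3.3 shows that they are sharp under its assumptions.

We have not determined the constants on the cube in every remaining regime, for instance for $\tanh$ when $B^2\ell\to0$. We also do not treat the controlled ODEs considered by Herrera et al. (2020). Finally, all our constants describe the worst case, and a particular training run may encounter much less curvature.

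# Appendix

## A Proofs in the DNN setting

We first collect some identities and three lemmas. For a direction $v=(V^{(u)},c^{(u)})_u$, dots denote derivatives along $\Theta+hv$ at $h=0$. Both parameter sets are open and convex. Hence $L_N=\sup\|\dot N\|$ and, for scalar output, $L_{\nabla N}=\sup|\ddot N|$. The suprema run over $\Theta\in\Omega$ and $\|v\|=1$, and the same holds on the cube.

We have $\dot z^1=V^{(1)}x+c^{(1)}$, $\ddot z^1=0$ and
$$\begin{aligned}\dot z^{u+1}&=A^{(u+1)}(\sigma_u'\dot z^u)+V^{(u+1)}\sigma_u+c^{(u+1)},\\ \ddot z^{u+1}&=A^{(u+1)}\big(\sigma_u'\ddot z^u+\sigma_u''(\dot z^u)^2\big)+2V^{(u+1)}(\sigma_u'\dot z^u).\end{aligned}\tag{4}$$
Here the activations are evaluated at $z^u$, and products of vectors are entrywise. We write $v^u_j$ for the part of $v$ belonging to the incoming weights and the bias of neuron $j$ in layer $u$, and $v^{<u}$ for the part in earlier layers.

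Chains have the following properties.

**(C1)** The pair $(X_u,Y_u)$ depends only on variables with index less than $u$. The supremum of $X_u^2$ over all chains and unit vectors $w$ is $\pi_u$. This follows by induction, since the three summands of $X_{u+1}$ in (3) involve disjoint coordinates of $w$.

**(C2)** One can replace $(X_u,Y_u)$ by $(X_u,-Y_u)$ without changing $t$, $\|w\|$ or $a_u,\dots,a_m$. For $u=1$ this is trivial. For $u\ge2$, first negate $(a_{u-1},\alpha_{u-1},\beta_{u-1})$ and then negate $w$.

**(C3)** With $\mu_u=a_u\ell_u\sigma_u'(t_u)$ and $\Gamma_u=\mu_u\cdots\mu_m$, we have $|\Gamma_u|\le G_u$ and
$$Y_{m+1}=\sum_{u=1}^m\Gamma_{u+1}a_u\ell_u\sigma_u''(t_u)X_u^2+2\sum_{u=1}^m\Gamma_{u+1}r_u\sigma_u'(t_u)\alpha_uX_u.\tag{5}$$

The first lemma transfers inequalities from chains to arbitrary networks without loss.

**Lemma A.1.** *Let $1\le u\le m+1$ and $\kappa,\nu\ge0$. Suppose that*
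$$\ell_u(\kappa X_u^2+\nu|Y_u|)\le\|w\|^2$$
*for all chains and all $w$. Then, for all $\Theta\in\Omega$, all $v$ and all $j$,*
$$\kappa(\dot z_j^u)^2+\nu|\ddot z^u_j|\le\|v_j^u\|^2+\|v^{<u}\|^2/\ell_u .$$
*If the hypothesis is known only for $t_1$ in an interval $I$, the conclusion holds whenever all entries of $z^1$ lie in $I$.*

*Proof.* We use induction on $u$, for all $\kappa,\nu$ simultaneously. For $u=1$ the hypothesis says $\kappa s^2\le1$, and the claim is the Cauchy–Schwarz inequality.

Assume the lemma at level $u$ and the hypothesis at level $u+1$. Write $\ell=\ell_u$ and $n=\ell_{u+1}$. Let $(X^+,Y^+)$ be the result of step $u$ of (3), applied to $(X,Y)$ with scalar parameters $t,a,\alpha,\beta$. Define
$$W_t(X,Y)=\sup_{|a|\le B,\ \alpha,\beta\in\mathbb R}\big\{n\kappa(X^+)^2+n\nu Y^+-\alpha^2-\beta^2\big\}.$$
By the hypothesis, (C1) and (C2), every chain satisfies
$$W_t(X_u,\pm Y_u)\le\|w\|^2.\tag{6}$$

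The expression in braces is convex in $a$, so $a$ may be restricted to $\pm B$. The variable $Y$ enters only through the term $n\nu a\ell\sigma_u'(t)Y$. Consequently,
$$\max_\pm W_t(X,\pm Y)=W_t(X,0)+\ell\nu_t|Y|,\qquad \nu_t:=n\nu B|\sigma_u'(t)|.$$
The choice $a=\alpha=\beta=0$ shows that $W_t\ge0$, and (6) with $w=0$ gives $W_t(0,0)=0$. For $X\neq0$, rescaling $(\alpha,\beta)$ gives $W_t(X,0)=X^2W_t(1,0)$. Since $X_u$ takes nonzero values, (6) shows that $\kappa_t:=W_t(1,0)/\ell$ is finite. We obtain
$$\max_\pm W_t(X,\pm Y)=\ell(\kappa_tX^2+\nu_t|Y|).\tag{7}$$
By (6) and (7), each pair $(\kappa_t,\nu_t)$ satisfies the hypothesis at level $u$.

Now consider neuron $j$ of layer $u+1$, with incoming weights $A_i$ and direction $v_j^{u+1}=((V_i)_i,c)$. Choose $\varsigma\in\{\pm1\}$ with $\varsigma\ddot z_j^{u+1}\ge0$. For each $i\le\ell$, apply the step (3) to $(\dot z_i^u,\ddot z_i^u)$ with
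$$t=z_i^u,\qquad a=\varsigma A_i,\qquad \alpha=\varsigma\sqrt{\ell n}\,V_i,\qquad\beta=\varsigma\sqrt n\,c .$$
By (4), the averages over $i$ of $X^+$, $Y^+$ and $\alpha^2+\beta^2$ are $\varsigma\dot z_j^{u+1}$, $|\ddot z_j^{u+1}|$ and $n\|v_j^{u+1}\|^2$, respectively. Jensen's inequality, (7) and the induction hypothesis yield
$$\begin{aligned}n\big(\kappa(\dot z_j^{u+1})^2+\nu|\ddot z_j^{u+1}|-\|v_j^{u+1}\|^2\big)&\le\frac1\ell\sum_iW_{z_i^u}(\dot z_i^u,\ddot z_i^u)\\&\le\sum_i\big(\kappa_{z_i^u}(\dot z_i^u)^2+\nu_{z_i^u}|\ddot z_i^u|\big)\\&\le\sum_i\|v_i^u\|^2+\|v^{<u}\|^2=\|v^{<u+1}\|^2 .\end{aligned}$$
This is the claim. The only values of $t_1$ used are the entries of $z^1$, which proves the last assertion. ∎

The next lemma is Muckenhoupt's inequality in the form we need.

**Lemma A.2.** *For every chain and all $d_1,\dots,d_m\ge0$,*
$$\sum_{u=1}^md_uX_u^2\le4\|w\|^2\max_j\ \pi_j\sum_{u=j}^md_u(\mu_j\cdots\mu_{u-1})^2 .$$

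*Proof.* We prove this with $\pi_j$ replaced by the squared norm $p_j\le\pi_j$ of the linear form $X_j$. By continuity in the coefficients of the linear recursion, we may assume that all $\mu_u\ne0$ and all $d_u>0$.

Put $M_u=\mu_1\cdots\mu_{u-1}$. Then $X_u/M_u=\sum_{k\le u}\epsilon_ky_k$, where $\epsilon_k>0$ and the $y_k$ are orthonormal linear forms in $w$. Let
$$E_u=\sum_{k\le u}\epsilon_k^2=p_u/M_u^2,\qquad D_u=d_uM_u^2,\qquad T_k=\sum_{u\ge k}D_u .$$
The maximum in the claim is $K=\max_kE_kT_k$. Comparison with $\int y^{-1/2}dy$ gives
$$\sum_{k\le u}\epsilon_k^2E_k^{-1/2}\le2E_u^{1/2},\qquad \sum_{u\ge k}D_uT_u^{-1/2}\le2T_k^{1/2}.$$
By Cauchy–Schwarz and $E_u\le K/T_u$,
$$\sum_ud_uX_u^2\le2\sum_ky_k^2E_k^{1/2}\sum_{u\ge k}D_uE_u^{1/2}\le4\sum_ky_k^2(KE_kT_k)^{1/2}\le4K\|w\|^2.\qquad∎$$

For a fixed $j$ we abbreviate
$$\rho_u=|\sigma_u'(t_u)|/\lambda_u,\qquad \omega_u=B\ell_uG_{u+1}Q_{j,u}^2=G_jQ_{j,u}/\lambda_u .$$
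Unrolling (2) gives
$$R_j=\sup_{t_j,\dots,t_m}\sum_{u=j}^m\omega_u|\sigma_u''(t_u)|\prod_{j\le i<u}\rho_i^2.\tag{8}$$

**Lemma A.3.** *Let $\sigma$ be sigmoidal, $f_u=B\ell_u\psi$ and $F_j=f_m\circ\dots\circ f_j$. There are $\eta_0,c,C>0$ depending only on $\sigma$ such that $\sigma'\ge\lambda/2$ on $[0,\eta_0]$ and, for $0<\eta\le\eta_0$,*
$$c\eta\,G_jH_j\le-F_j''(\eta/H_j)\le R_j\le C\,G_jH_j .$$

*Proof.* Let $K_3=\sup|\sigma'''|$. Each of the functions $f=\lambda\pm\sigma'$ is nonnegative, so $f(t)+hf'(t)+K_3h^2/2\ge0$ for all $h$. Taking the discriminant gives the Landau–Glaeser inequality
$$\sigma''(t_u)^2\le2K_3\lambda(1-\rho_u)\le2K_3\lambda(1-\rho_u^2).$$
By telescoping,
$$\sum_u(1-\rho_u^2)\prod_{j\le i<u}\rho_i^4\le\sum_u(1-\rho_u^2)\prod_{j\le i<u}\rho_i^2\le1 .$$
Cauchy–Schwarz in (8) now yields $R_j\le\sqrt{2K_3/\lambda}\,G_jH_j$.

Put $t_j=\eta/H_j$ and $t_{u+1}=f_u(t_u)\geq 0$. The chain rule and (8) give
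$$-F_j''(t_j)=\sum_{u=j}^m\omega_u|\sigma''(t_u)|\prod_{j\le i<u}\rho_i^2\prod_{u<i\le m}\rho_i\le R_j .$$
Choose $\eta_0,c_0>0$ such that on $[0,\eta_0]$
$$\sigma'(t)/\lambda\ge1-t^2/(2\eta_0^2),\qquad -\sigma''(t)\ge c_0t .$$
Since $t_u\le t_jQ_{j,u}$, we have $\sum_ut_u^2\le\eta^2$ and hence $\prod_u\rho_u\ge1/2$. Concavity gives $t_{u+1}\ge q_u\rho_ut_u$, so $t_u\ge t_jQ_{j,u}/2$. Therefore
$$-F_j''(t_j)\ge\frac{c_0t_j}{8\lambda}G_j\sum_{u=j}^mQ_{j,u}^2=\frac{c_0\eta}{8\lambda}G_jH_j.\qquad∎$$

### Proof of Theorem 3.1

**Parts i) and ii).** Every chain with all $|a_u|<B$ is realized by a network in $\Omega$. Take $A^{(1)}=0$ and $A^{(u+1)}=a_u\mathbf 1\mathbf 1^\top$, and choose the biases so that $z^u=t_u\mathbf 1$ for $u\le m$. Take the direction
$$(V^{(1)},c^{(1)})=\frac{\beta_0\,\mathbf 1(x^\top,1)}{s\sqrt{\ell_1}},\qquad V^{(u+1)}=\frac{\alpha_u\mathbf 1\mathbf 1^\top}{\sqrt{\ell_u\ell_{u+1}}},\qquad c^{(u+1)}=\frac{\beta_u\mathbf 1}{\sqrt{\ell_{u+1}}}.\tag{9}$$
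Then $\|v\|=\|w\|$, $\dot z^u=X_u\mathbf 1$ and $\ddot z^u=Y_u\mathbf 1$. Together with (C1) and continuity in $a$, this proves "$\ge$" in i) and ii).

For "$\le$" in i), apply Lemma A.1 at level $m+1$ with $\kappa=1/(\ell_{m+1}\pi_{m+1})$ and $\nu=0$, and sum over $j$. For ii), apply it with $\kappa=0$ and any $\nu>0$ such that $\nu\sup_{(t,a)}\max_{\|w\|=1}|Y_{m+1}|\le1$.

**Upper bound in iii).** Let $\|w\|=1$. Lemma A.2 with $d_u=G_{u+1}B\ell_u|\sigma_u''(t_u)|$, together with (8), bounds the absolute value of the first sum in (5) by $4\mathcal C$.

For the second sum, note that
$$G_{u+1}r_u\lambda_uQ_{j,u}=\frac{G_j}{B\sqrt{\ell_u\ell_{u+1}}}.\tag{10}$$
Take $d_u=(G_{u+1}r_u\lambda_u)^2$. By Cauchy–Schwarz and Lemma A.2, the second term in (5) has absolute value at most $2(\sum_ud_uX_u^2)^{1/2}\le4\mathcal M$.

**Lower bound in iii).** It suffices to prove $\mathcal C\le4L_{\nabla N}$ and $\mathcal M\le L_{\nabla N}$. Fix $j$. By (C1), we can choose the variables of index less than $j$, including a unit vector $w$ supported on them, so that $X_j^2$ is arbitrarily close to $\pi_j$. Then
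$$Y_{m+1}=\Gamma_jY_j+X_j^2\sum_{u=j}^m\Gamma_{u+1}a_u\ell_u\sigma_u''(t_u)(\mu_j\cdots\mu_{u-1})^2 .$$
Choose $a_m,\dots,a_j\in\{\pm B\}$, in this order, so that every summand is nonnegative. Then use (C2) to make $\Gamma_jY_j\ge0$. This shows $L_{\nabla N}\ge\pi_jR_j^*$, where
$$R_j^*=\sup_{t_j,\dots,t_m}\sum_{u=j}^m\omega_u|\sigma_u''(t_u)|\prod_{j\le i<u}\rho_i^2\prod_{u<i\le m}\rho_i .$$

We claim that $R_j\le4R_j^*$. Fix $t$ in (8). Let $k$ be the first index with $\rho_j\cdots\rho_k<1/2$, and put $k=m+1$ if there is none. Each $\rho_i$ can be brought arbitrarily close to $1$ by changing $t_i$. This gives three bounds for the terms of (8).

- The terms with $u<k$ sum to at most $2R_j^*$. Indeed, let $\rho_i\to1$ for all $i\ge k$ in the definition of $R_j^*$, and use $\prod_{u<i<k}\rho_i\ge1/2$.
- The term with $u=k$, if present, is at most $R_j^*$. Here let all other $\rho_i\to1$.
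- The terms with $u>k$ sum to at most $R_j/4$. They share the factor $(\rho_j\cdots\rho_k)^2<1/4$, and without it their sum is at most $R_j$.

Thus $R_j\le3R_j^*+R_j/4$. Since $R_j$ is finite, the claim follows, and so does $\mathcal C\le4L_{\nabla N}$.

For $\mathcal M$, keep the same $w$ and let $w'$ be a unit vector supported on $\alpha'_j,\dots,\alpha'_m$. The symmetric bilinear form associated with $Y_{m+1}$ has norm at most $L_{\nabla N}$. By (5), its value at $(w,w')$ is
$$\sum_{u=j}^m\Gamma_{u+1}\big(a_u\ell_u\sigma_u''(t_u)X_u(w')+r_u\sigma_u'(t_u)\alpha_u'\big)X_u(w).$$
For $u\ge j$ take $a_u=B$, and let $t_u$ maximize $\pm\sigma_u'(t)-\varepsilon\sqrt{1+t^2}$, with the sign for which $\sup(\pm\sigma_u')=\lambda_u$. Then $|\sigma_u''(t_u)|\le\varepsilon$, and $|\sigma_u'(t_u)|\to\lambda_u$ as $\varepsilon\to0$.

The terms containing $\sigma_u''$ therefore vanish in the limit. The modulus of the coefficient of $\alpha_u'$ tends to $|X_j|$ times the quantity (10). Maximizing over $w'$ gives $\mathcal M\le L_{\nabla N}$.

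**Part iv).** We have $L_{\nabla N}^2=\sup_{\Theta,\|v\|=1}\sum_i\|\nabla^2N_i\,v\|^2$, and each coordinate $N_i$ is a scalar network. This gives the upper bound.

Split the parameters of a scalar network into hidden and output parameters. Its Hessian has the form
$$\mathcal H=\begin{pmatrix}U&J\\J^\top&0\end{pmatrix}.$$
Let $\vartheta=\max_{\|v\|=1}\|\mathcal H(v,0)\|$. Then $\|J\|_{\rm op}\le\vartheta$, so $\|\mathcal H(v,v')\|\le\vartheta(\|v\|+\|v'\|)$ and $\|\mathcal H\|_{\rm op}\le\sqrt2\,\vartheta$. Copying the output neuron $\ell_{m+1}$ times and moving only the hidden parameters shows $L_{\nabla N}\ge\sqrt{\ell_{m+1}}\,\vartheta$. Taking the supremum over scalar networks gives the lower bound. The same comparison holds on the cube. ∎

### Proof of Corollary 3.2

The estimate for $R_j$ is contained in Lemma A.3. From (1) we get
$$\max\Big\{q_u^2\pi_u+\frac{1+\ell_u\sigma(0)^2}{\ell_{u+1}},\ \sigma_{\max}^2r_u^2\Big\}\le\pi_{u+1}\le q_u^2\pi_u+\frac{1+\ell_u\sigma_{\max}^2}{\ell_{u+1}}.\tag{11}$$
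If $\sigma(0)=0$, then $\sigma^2\le K(1-(\sigma'/\lambda)^2)$ for some $K=K(\sigma)$. Near zero this follows from $\sigma'''(0)<0$, and elsewhere from concavity and boundedness. In that case
$$\pi_{u+1}\le1/\ell_{u+1}+\max\{q_u^2\pi_u,\ Kr_u^2\}.\tag{12}$$

For constant width, $\pi_1\lesssim1$. For $2\le j\le m$, (11) and (12) show that $\pi_j$ has order $1$, $j$, $1+j/\ell$ and $q^{2j}$ in the four regimes, respectively. Moreover, $L_N^2\asymp\ell+\pi_m$ and
$$\mathcal C\asymp\max_j\pi_jq^{m-j}\Big(\sum_{i=0}^{m-j}q^{2i}\Big)^{1/2},\qquad \mathcal M=\lambda\max_jq^{m-j}\sqrt{\pi_j(\ell+m-j)}.$$
Both maxima are attained up to constants at $j=m$ or $j=\lfloor m/2\rfloor+1$. The orders of $(\mathcal C,\mathcal M)$ in the four regimes are
$$\big(1,\sqrt\ell\big),\quad\big(m^{3/2},\sqrt{m(\ell+m)}\big),\quad(1+m/\ell)\big(\sqrt m,\sqrt\ell\big),\quad\big(q^{2m},q^m\sqrt{\ell+m}\big).$$
Adding the two entries gives the table. In the last case we use $\sqrt m\lesssim q^m$. ∎

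### Proof of Theorem 3.3

**Part i).** Only the lower bounds need proof. Since $N$ is twice continuously differentiable, we may work in the closed cube. Implied constants depend on $\sigma$ and $\delta$.

*Step 1: a simpler recursion.* Let $\pi^0$ be defined by (1) with $t=0$ in place of the supremum. We claim that $\pi_u\lesssim\pi_u^0$ for $u\le m+1$. If $\sigma(0)\ne0$, then (11) gives $\pi_u\le(\sigma_{\max}/\sigma(0))^2\pi_u^0$.

Let $\sigma(0)=0$. For $u<m$, the bound $\pi_u^0\ge1/\ell_u$ implies
$$r_u^2\le B^2\ell_u/\delta\le q_u^2\pi_u^0/(\lambda^2\delta).$$
Induction in (12) gives $\pi_u\le\max\{1,K/(\lambda^2\delta)\}\pi_u^0$ for $u\le m$. For the last layer, (11) gives
$$r_m^2\le B^2\ell_{m-1}\ell_m/\delta\lesssim q_m^2\pi_m .$$
One more application of (12) proves the claim.

*Step 2: a base point.* Choose $e^u\in\{\pm1\}^{\ell_u}$ with coordinate sum $\bar e_u\in\{0,1\}$. Set $A^{(1)}=0$, $b^{(1)}=0$ and
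$$A^{(u+1)}=Be^{u+1}(e^u)^\top,\qquad b^{(u+1)}=-B\sigma(0)\bar e_u\,e^{u+1}.$$
This point lies in the closed cube. Since $\psi$ is odd, layer $u+1$ maps $z^u=\tau e^u$ to $z^{u+1}=f_u(\tau)e^{u+1}$. In particular, all $z^u$ vanish at the base point.

Use the directions (9), with the left factor $\mathbf 1$ in layer $u$ replaced by $e^u$. Then $\dot z^u=X_ue^u$, where $X_u$ belongs to the chain $t=0$, $a=(B,\dots,B)$. For each $j$ we thus have a unit direction $v_j$, supported in layers $1,\dots,j$, with $X_j=\sqrt{\pi_j^0}$.

For this maximizing direction, all three summands of $X_j$ in (3) are nonnegative, and all $\alpha_u$ vanish if $\sigma(0)=0$. Taking $j=m+1$ proves $L_N^\square\gtrsim L_N$. For the gradient we may assume $\ell_{m+1}=1$, by the proof of Theorem 3.1 iv).

*Step 3: the term $\mathcal M$.* Let $v'$ have the weight blocks
$$\alpha_u'e^{u+1}(e^u)^\top/\sqrt{\ell_u\ell_{u+1}},\qquad j\le u\le m,$$
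and no other nonzero entries, so that $\|v'\|=\|\alpha'\|$. Since $\sigma''(0)=0$, the polarized form of (4) gives at the base point
$$\langle\nabla^2N\,v_j,v'\rangle=\sqrt{\pi_j^0}\sum_{u=j}^mG_{u+1}r_u\lambda Q_{j,u}\alpha_u' .$$
By (10) and Step 1, $L^\square_{\nabla N}\gtrsim\mathcal M$.

*Step 4: the term $\mathcal C$.* Fix $2\le j\le m$. We modify the base point within its first $j$ layers, in such a way that $z^j$ remains a multiple of $e^j$ along the direction $v_j$. Writing $(z^j,\dot z^j,\ddot z^j)=(\tau e^j,Xe^j,Ye^j)$, we then have
$$\ddot N=F_j''(\tau)X^2+F_j'(\tau)Y.\tag{13}$$

Suppose that $\sigma(0)\ne0$. Take $o\in\{0,1\}^{\ell_{j-1}}$ orthogonal to $e^{j-1}$, with exactly $\bar e_{j-1}$ zero entries. For $|\gamma|,|\gamma'|\le B/2$, replace layer $j$ by
$$A^{(j)}=e^j\big(\tfrac B2e^{j-1}+\gamma o\big)^\top,\qquad b^{(j)}=\big(\gamma'-\tfrac B2\sigma(0)\bar e_{j-1}\big)e^j .$$
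Then $\tau=\gamma\sigma(0)(\ell_{j-1}-\bar e_{j-1})+\gamma'$ takes every value with $|\tau|\le\delta|\sigma(0)|/2$, and $X\ge\frac12\sqrt{\pi_j^0}$.

The vectors $\dot z^{j-1}$ and $\ddot z^{j-1}$ are multiples of $e^{j-1}$, so $X$ and $Y$ do not depend on $\gamma,\gamma'$. The function $F_j''$ is odd and $F_j'$ is even. Comparing (13) at $\tau$ and $-\tau$ therefore gives
$$L^\square_{\nabla N}\ge\tfrac14\pi_j^0|F_j''(\tau)|.\tag{14}$$

Suppose instead that $\sigma(0)=0$. Set $b^{(j-1)}=\tau'e^{j-1}$ with $0\le\tau'\le\min\{B,\eta_0\}$. On this interval $\sigma'\ge\lambda/2$, and we also have $B\ell_{j-1}\ge\sqrt\delta$. Hence $\tau=f_{j-1}(\tau')$ takes every value in $[0,\frac\lambda2\min\{\delta,\eta_0\sqrt\delta\}]$, and again $X\ge\frac12\sqrt{\pi_j^0}$.

Here $\ddot z^{j-1}=0$, since $\sigma''(0)=0$ and all $\alpha_u$ vanish. It follows that $Y=B\ell_{j-1}\sigma''(\tau')X_{j-1}^2\le0$. Both terms of (13) are nonpositive, so (14) holds in this case too.

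Since $H_j\ge1$, in either case we can take $\tau=\eta/H_j$ with some $\eta=\eta(\sigma,\delta)\in(0,\eta_0]$. Lemma A.3 and Step 1 give $L^\square_{\nabla N}\gtrsim\pi_jR_j$ for $2\le j\le m$.

Finally, $\pi_2\ge q_1^2\pi_1$ and $H_1^2\le(1+q_1^2)H_2^2$, so
$$\pi_1G_1H_1\le\sqrt{1+q_1^{-2}}\;\pi_2G_2H_2 .$$
As $q_1\gtrsim1$, the index $j=1$ is covered as well. Hence $L^\square_{\nabla N}\gtrsim\mathcal C+\mathcal M\gtrsim L_{\nabla N}$.

**Part ii).** On the cube, the entries of $z^1$ lie in $I=\{t:|t|<B(1+\|x\|_1)\}$. By Lemma A.1, the upper bounds need only be checked for chains with $t_1\in I$. For $\|w\|=1$, (3) gives $|X_1|\le s/\sqrt\ell$ and, uniformly over these chains,
$$|X_u|\le(1+o(1))\,\chi s(\lambda B\ell)^{u-1}/\sqrt\ell,\qquad2\le u\le m+1 .$$
The case $u=m+1$ bounds $L_N^\square$. In (5), the term $u=m$ of the first sum is at most $B\ell\sigma''_{\max}X_m^2$ in absolute value. The other terms of that sum are $O(\ell^{2m-3})$, and the second sum is $O(\ell^{m-1})$. Since $m\geq2$, this gives the upper bound for $L^\square_{\nabla N}$.

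For the lower bounds, fix $t_1\in I$ and $t_2,\dots,t_m\in\mathbb R$ with $\sigma(t_u)\sigma'(t_u)\ne0$ for $u<m$. Choose the first layer inside the cube so that $z^1=t_1\mathbf 1$. Let $e\in\{0,\pm1\}^\ell$ have coordinate sum zero and at most one zero entry. Put $B'=B-\ell^{-1/2}$ and, for $1\le u<m$,
$$A^{(u+1)}=B'ee^\top+\frac{t_{u+1}}{\ell\sigma(t_u)}\mathbf 1\mathbf 1^\top,\qquad b^{(u+1)}=0 .$$
For large $\ell$ these parameters lie in the cube, and $z^u=t_u\mathbf 1$ for $u\le m$.

Move only the first layer, in the unit direction $e(x^\top,1)/(s\|e\|)$. The vector $e$ is orthogonal to $\mathbf 1$ and to its own entrywise square. Hence (4) gives $\dot z^u=\xi_ue$ and $\ddot z^u=\zeta_u\mathbf 1$, where $\xi_1=s/\|e\|$, $\zeta_1=0$ and
$$\xi_{u+1}=B'\|e\|^2\sigma'(t_u)\xi_u,\qquad\zeta_{u+1}=O(|\zeta_u|+\xi_u^2).$$
In particular, $\zeta_m=o(\xi_m^2)$. The output rows $B'e^\top$ and $B'\mathbf 1^\top$ give, respectively,
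$$\dot N=B\ell\,\xi_m\big(\sigma'(t_m)+o(1)\big),\qquad \ddot N=B\ell\,\xi_m^2\big(\sigma''(t_m)+o(1)\big).$$
Let $\ell\to\infty$ and then take the supremum over $t$, separately in the two cases. The restriction $\sigma(t_u)\ne0$ does not affect the supremum, because the zeros of $\sigma$ in the open set $\{\sigma'\ne0\}$ are isolated. This gives the matching lower bounds. ∎

### Proof of Theorem 3.4

Rescaling $\beta_0$ in Theorem 3.1 shows that
$$L_N(s)\le sL_N(1),\qquad\Lambda(s)\le s^2\Lambda(1).\tag{15}$$
The first two derivatives of the loss of a single sample are therefore bounded on $\Omega$ by a multiple of $1+\|Z_x\|^2$. By dominated convergence, we may differentiate twice under the expectation.

Fix $\Theta\in\Omega$ and a unit direction $v$. Since $s_*\ge1$, there is an input $x_*$ with $1+\|x_*\|^2=s_*^2$. For a given input $x$, replace the input by $x_*$, the first layer by $(0,z^1)$, and the first block of $v$ by $\dot z^1(x_*^\top,1)/s_*^2$. This leaves $N$, $\dot N$ and $\ddot N$ unchanged. If $v_x$ is the new direction, then
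$$\|\dot N\|\le L_N(s_*)\|v_x\|,\qquad\|\ddot N\|\le\sqrt{\ell_{m+1}}\,\Lambda(s_*)\|v_x\|^2 .$$
The first block of $v_x$ has squared norm $\|V^{(1)}x+c^{(1)}\|^2/s_*^2$, so $\mathbb E\|v_{Z_x}\|^2\le1$ by the definition of $s_*$. The upper bounds now follow from
$$|\dot\Phi|\le g'_{\max}\mathbb E\|\dot N\|,\qquad|\ddot\Phi|\le\mathbb E\big[g''_{\max}\|\dot N\|^2+g'_{\max}\|\ddot N\|\big].$$

For the lower bounds, restrict $\Phi$ to $A^{(1)}=0$. There $\Phi=\bar g\circ N$, where $N$ is the network at input $0$, and
$$\dot\Phi=\bar g'(N)\dot N,\qquad\ddot\Phi=\bar g''(N)\dot N^2+\bar g'(N)\ddot N .$$
Negating the output layer in both $\Theta$ and $v$ negates $\ddot N$ and preserves $\dot N^2$. The output bias then moves $N$ to any prescribed value without changing its derivatives. Hence
$$L_\Phi\ge\sup|\bar g'|\,L_N(1),\qquad L_{\nabla\Phi}\ge\max\big\{\sup|\bar g''|\,L_N(1)^2,\ \sup|\bar g'|\,\Lambda(1)\big\}.$$
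Both suprema are positive when $\bar g$ is not affine. Together with the upper bounds and (15), this proves the two-sided estimates. ∎
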